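# Outwitting the Devil: The Optimal One-Step Capacity of Sparse Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a devil spares each link of a network of $n$ threshold neurons with probability $p$. With outer-product weights, the network can restore $(1-2\rho)^2pn/(2\log pn^2)$ random memories in one step from random probes with error rate $\rho$. We find the corresponding capacity when arbitrary weights are allowed. For fixed $0<\rho<1/2$ and $pn/\log n\to\infty$, it is larger by the factor $1/(4\rho(1-\rho))$ if the links are cut before learning, and by $1/(1-p(1-2\rho)^2)$ if they are cut afterwards. If they are cut before learning, $\rho$ is of order $1/\log n$, and $pn/\log^3n\to\infty$, the capacity is linear in $pn$. All three results follow from one formula for nearly regular graphs. In each case a convex program attains the capacity, and no algorithm exceeds it.

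## 1 ON TWO MORE FOLK THEOREMS

Biswas and Venkatesh (1991) gave precise form to the belief that neural memories withstand the loss of connections. They showed that the outer-product algorithm on a random graph has one-step capacity

$$C_n^{\rm op}=\frac{(1-2\rho)^2pn}{2\log pn^2}$$

(see also Venkatesh, 1992), extending the theorem of McEliece, Posner, Rodemich, and Venkatesh (1987) for the complete graph. The formula does not say how much of the limitation is due to the network and how much to the algorithm. Two common beliefs bear on this.

> *Folk Theorem A: The best weights for correcting errors are those with the largest margins.*

> *Folk Theorem B: Under heavy and unforeseen damage, nothing does better than the outer-product rule.*

Rigorous work on error correction in this setting has largely kept the outer-product weights and allowed more steps. Burshtein (1994) removed the factor $(1-2\rho)^2$ in this way for the complete graph. Komlós and Paturi (1993) and Löwe and Vermet (2015) treated worst-case errors on sparse graphs, without sharp constants. For arbitrary weights, the number of patterns that one neuron can store with a given margin was found by Gardner (1988), with proofs by Shcherbina and Tirozzi (2003) and Stojnic (2013). Kepler and Abbott (1988) and Krauth, Nadal, and Mézard (1988) related margins to one-step error rates by a Gaussian approximation, and Wong and Sherrington (1990) optimised such rates by the replica method.

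Our formula can be guessed from this second line of work, but it does not follow from it. Exact recall is decided by very rare errors, for which the Gaussian approximation fails if the weights are uneven. All neurons also see the same probe, so an algorithm might gain by arranging that they err together. The main work below is a converse that excludes both possibilities. It establishes versions of both folk theorems for exact one-step recall of random memories.

**Notation** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural, and $c,C$ are positive constants that may change from line to line. "With high probability" means with probability tending to one. For a standard normal $Z$ and $t\ge0$, put

$$f(t)=\mathbf E(t+Z)_+^2 .$$

This function is continuous and increasing, with $f(0)=1/2$ and $t^2\le f(t)\le t^2+1$.

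## 2 RECURRENT NETWORKS

### 2.1 GRAPHS AND DEVILS

A directed graph $G_n$ assigns to neuron $i$ a set of inputs $\mathcal N_i\subset[n]$, which may contain $i$. We call $G_n$ *nearly regular of degree* $D=D_n$ if $|\mathcal N_i|=(1+o(1))D$ uniformly in $i$, and each neuron lies in $O(D)$ of the sets $\mathcal N_i$.

Real weights $w_{ik}$, $k\in\mathcal N_i$, are chosen with knowledge of $G_n$. Afterwards a devil spares each link independently with probability $r=r_n\in(0,1]$. Let $a_{ik}$ be the indicator that the link survives. From state $\mathbf u$, neuron $i$ moves to the sign of $\sum_k a_{ik}w_{ik}u_k$. Thus $G_n$ describes damage done before learning, and $r$ describes damage done after it.

### 2.2 DOMINANCE

The memories $\mathbf u^1,\dots,\mathbf u^m$ are independent and uniform in $\{-1,1\}^n$. Memory $\alpha$ has a probe with components $u_k^\alpha\xi_k^\alpha$, where the signs $\xi_k^\alpha$ are independent and equal $-1$ with probability $\rho=\rho_n$. Put

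$$y_{ik}^\alpha=u_i^\alpha u_k^\alpha,\qquad X_{ik}^\alpha=a_{ik}\xi_k^\alpha .$$

Counting a vanishing sum as an error, neuron $i$ errs on probe $\alpha$ on the event

$$F_{i\alpha}=\Big\{\sum_{k\in\mathcal N_i}w_{ik}y_{ik}^\alpha X_{ik}^\alpha\le0\Big\}.$$

The *dominance attribute* $\mathcal D_\rho$ is the event that no $F_{i\alpha}$ occurs, so that all $m$ probes are corrected in one synchronous step. This is the sense in which $C_n^{\rm op}$ is a capacity: its logarithm accounts for all $nm$ bits.

### 2.3 CAPACITY

An *algorithm* is any rule that chooses the weights from $G_n$, $r$, $\rho$, and the memories.

**Definition 2.1** A sequence $C_n$ is the *optimal $\mathcal D_\rho$-capacity* if, for every fixed $0<\lambda<1$, some algorithm has $\mathbf P\{\mathcal D_\rho\}\to1$ whenever $m\le(1-\lambda)C_n$, and every algorithm has $\mathbf P\{\mathcal D_\rho\}\to0$ whenever $m\ge(1+\lambda)C_n$.

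Let $d=rD$, the typical number of surviving inputs. The *flat margin algorithm* uses no self-connections. It chooses the row $\mathbf w_i$ to maximise the margin $\min_\alpha\sum_kw_{ik}y_{ik}^\alpha$ subject to

$$\|\mathbf w_i\|\le1,\qquad\|\mathbf w_i\|_\infty\le\Delta:=(d/\log n)^{1/4}D^{-1/2}.$$

This is the optimal stability rule of Krauth and Mézard (1987) with a cap on individual weights. It is a convex program and does not depend on $\rho$.

## 3 NEARLY REGULAR GRAPHS

Put $\theta=1-2\rho$, $\nu=1-r\theta^2$, and $L=\log nd$. Each $X_{ik}^\alpha$ has mean $\mu=r\theta$ and variance $s^2=r\nu$. Define

$$\kappa=\frac{s\sqrt{2L}}{\mu}=\sqrt{\frac{2\nu L}{r\theta^2}},\qquad C_n=\frac{D}{f(\kappa)} .$$

**Theorem 3.1** *Let $G_n$ be nearly regular of degree $D$, and let $\rho\ge0$ be bounded away from $1/2$. Assume either that $d/\log^3n\to\infty$, or that $d/\log n\to\infty$ and $\nu$ is bounded away from zero. Fix $0<\lambda<1$.*

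a) *If $m\le(1-\lambda)C_n$, then $\mathbf P\{\mathcal D_\rho\}\to1$ for the flat margin algorithm.*

b) *If $m\ge(1+\lambda)C_n$ and $\rho\ge1/\log^2n$, then $\mathbf P\{\mathcal D_\rho\}\to0$ for every algorithm.*

REMARKS: Some restriction is needed in (b), because the identity matrix stores everything when $\rho=0$, $r=1$, and all loops are present. If $r=1$ and some neuron has no loop, the lower bound on $\rho$ can be dropped (Section 5.2). We make no claim about recall in several steps, or about weights constrained to be symmetric.

### 3.1 RANDOM GRAPHS

Let $RG_n$ contain each directed link independently with probability $p$. If $pn/\log n\to\infty$, which is exactly the range in which $C_n^{\rm op}\to\infty$, Chernoff's bound makes $RG_n$ nearly regular of degree $pn$ with high probability. We may then condition on the graph and take $r=1$.

**Corollary 3.2** *Fix $0<\rho<1/2$ and let $pn/\log n\to\infty$. The optimal $\mathcal D_\rho$-capacity of $RG_n$ is*

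$$\frac{(1-2\rho)^2pn}{8\rho(1-\rho)\log pn^2}=\frac{C_n^{\rm op}}{4\rho(1-\rho)} .$$

**Corollary 3.3** *If $pn/\log^3n\to\infty$ and $\rho\log pn^2\to x\in(0,\infty)$, the optimal $\mathcal D_\rho$-capacity of $RG_n$ is $pn/f(\sqrt{8x})$.*

Taking instead the complete graph and $r=p$ gives the following.

**Corollary 3.4** *Fix $0<\rho<1/2$ and let $pn/\log n\to\infty$. If the weights must be chosen before $RG_n$ is drawn, the optimal $\mathcal D_\rho$-capacity is $C_n^{\rm op}/(1-p(1-2\rho)^2)$.*

REMARKS: The gain in Corollary 3.2 is about $2.8$ at $\rho=0.1$ and $25$ at $\rho=0.01$. The capacity in Corollary 3.3 exceeds even the noiseless outer-product capacity by a factor of order $\log n$, and its constant tends to Cover's value $2$ as $x\to0$. Corollary 3.4 makes Folk Theorem B exact: under its hypotheses, the outer-product algorithm is asymptotically optimal if and only if $p\to0$.

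### 3.2 BLOCK GRAPHS

A union of disjoint, fully connected blocks of size $b$ is regular of degree $b$.

**Corollary 3.5** *Fix $0<\rho<1/2$, and let $r=1$ and $b/\log n\to\infty$. The optimal $\mathcal D_\rho$-capacity of the block graph is $(1-2\rho)^2b/(8\rho(1-\rho)\log bn)$.*

This improves the block graph capacity of Biswas and Venkatesh for complete codes by the same factor $1/(4\rho(1-\rho))$.

## 4 MARGINS

We need Gardner's threshold with exponentially small failure probability, with evenly spread weights below it, and with an evenly spread dual certificate above it. The methods of this section are known. The Gaussian comparison follows Stojnic (2013). Lemma 4.2 is a Lindeberg exchange, giving universality of the kind studied by Montanari and Saeed (2022). Lemma 4.3 uses the method of Mendelson (2015).

A *sign matrix* has independent uniform $\pm1$ entries, and a *Gaussian matrix* has independent standard normal entries. We use standard concentration, symmetrisation, and contraction inequalities (Vershynin, 2018). In particular, an $l\times k$ matrix $M$ of either type has $\mathbf E\|M\|^2=O(k+l)$, and $\|M\|\le C\sqrt{k+l}$ except with probability $e^{-(k+l)}$.

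We also use Gordon's inequality in the convex form of Thrampoulidis, Oymak, and Hassibi (2015). Let $S,S'$ be compact convex sets, let $\psi$ be linear, and let $\Gamma,g,h$ have independent standard normal entries. Then, for every real $u$,

$$\mathbf P\Big\{\min_{x\in S}\max_{y\in S'}\big[\langle y,\Gamma x\rangle+\psi(y)\big]>u\Big\}\le2\,\mathbf P\Big\{\min_{x\in S}\max_{y\in S'}\big[\|x\|\langle g,y\rangle+\|y\|\langle h,x\rangle+\psi(y)\big]\ge u\Big\}.\tag{1}$$

We call the min–max on the right the *auxiliary value*.

**Lemma 4.1** *Let $\ell_0$ be a fixed continuous function on a compact Euclidean set $T$. Let $\ell_1,\dots,\ell_l$ be independent, nonnegative, continuous random functions with $\mathbf Ee^{\ell_k(x)/K}\le2$ for every $x\in T$. Then $\Phi=\min_T\sum_{k=0}^l\ell_k$ satisfies*

$$\mathbf P\{|\Phi-\mathbf E\Phi|>\delta Kl\}\le2e^{-c\delta^2l},\qquad0<\delta\le1.$$

PROOF: Let $\Phi_k$ be the minimum with $\ell_k$ omitted, attained at a point $x_k$ independent of $\ell_k$. Then $0\le\Phi-\Phi_k\le\ell_k(x_k)$. With $\mathcal F_k=\sigma(\ell_1,\dots,\ell_k)$, the $k$th martingale difference of $\Phi$ is $V_k-\mathbf E[V_k|\mathcal F_{k-1}]$, where $V_k=\mathbf E[\Phi-\Phi_k|\mathcal F_k]\ge0$. Jensen's inequality gives $\mathbf E[e^{V_k/K}|\mathcal F_{k-1}]\le2$. The conditional moment generating function of the difference at $u/K$ is therefore at most $e^{Cu^2}$ for $|u|\le c$. Apply Chernoff's bound. ∎

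**Lemma 4.2** *Let $\ell(u)$ be $u^2$ or $(t-u)_+^2$, with $t$ fixed. Let $k\asymp l\to\infty$, and let $T\subset[-B/\sqrt k,B/\sqrt k]^k$ be compact, with $B$ fixed. Put $\Phi(M)=\min_{x\in T}\sum_{a\le l}\ell((Mx)_a)$. The means of $\Phi$ for $l\times k$ sign and Gaussian matrices differ by $o(l)$.*

PROOF: Fix $\delta>0$ and replace $T$ by a $\delta$-net $T'\subset T$ of size at most $(1+2B/\delta)^k$. The square root of the objective is $\|M\|$-Lipschitz in $x$, so both means change by $O(\delta l)$. Next replace the minimum by

$$-\gamma^{-1}\log\sum_{x\in T'}\exp\Big(-\gamma\sum_a\ell((Mx)_a)\Big).$$

For a large constant $\gamma$ this costs at most $\delta l$.

Now exchange the rows one at a time. Given the other rows, a row $y$ contributes $-\gamma^{-1}\log J(y)$, where $J(y)=\int e^{-\gamma\ell(\langle x,y\rangle)}\pi(dx)$ and $\pi$ is a probability measure on $T'$. For fixed $j$, the power $J(y)^j$ is an average of a fixed bounded Lipschitz function of $(\langle x^1,y\rangle,\dots,\langle x^j,y\rangle)$. This vector is a sum of $k$ independent terms with coefficients $O(k^{-1/2})$. By the multivariate central limit theorem, the two values of $\mathbf EJ^j$ differ by $o(1)$, uniformly in $\pi$.

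Since $0\le J\le1$, polynomial approximation gives the same conclusion for $\mathbf E\min(-\log J,A)$, for any fixed $A$. By Jensen's inequality, $0\le-\log J\le\gamma\int\ell(\langle x,y\rangle)\pi(dx)$, and the right side has bounded second moment. Removing the truncation therefore costs $O(1/A)$. So each exchange costs $o(1)$, uniformly. Sum over the rows and let $\delta\to0$. ∎

For the rest of this section $Y$ is an $m\times N$ sign matrix with columns $Y_k$, and $\Gamma$ is a Gaussian matrix of the same size. For $B\ge1$ put

$$K_B=\{w\in\mathbb R^N:\|w\|\le1,\ \|w\|_\infty\le B/\sqrt N\},\qquad\Lambda_B=\Big\{x\in[0,B/m]^m:\sum_\alpha x_\alpha=1\Big\}.$$

To *clip* a vector at $A$ is to project each coordinate onto $[-A,A]$.

**Lemma 4.3** *For $0<\epsilon\le1/2$ there are $B,\eta,c>0$ with the following property. If $m\le2N$, then with probability at least $1-e^{-cN}$,*

$$\max_{w\in K_B}\langle x,Yw\rangle\ge(1-\epsilon)\sqrt N\|x\|\quad\text{whenever}\quad\|x\|_1\le\eta\sqrt N\|x\| .$$

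PROOF: Let $T$ be the set of unit vectors with $\|x\|_1\le\eta\sqrt N$, and let $S(x)=N^{-1}\sum_k\min(\langle x,Y_k\rangle^2,A^2)$. Since $\mathbf E\langle x,Y_k\rangle^4\le3$, we have $\mathbf ES(x)\ge1-3/A^2$.

Put $g=N^{-1/2}\sum_kY_k$. Splitting its coordinates at magnitude $\eta^{-1/2}$ gives $\mathbf E\sup_T\langle x,g\rangle\le\sqrt{\eta N}+\sqrt{3\eta m}\le4\sqrt{\eta N}$. Symmetrisation and contraction then give $\mathbf E\sup_T(\mathbf ES-S)=O(A\sqrt\eta)$. Choose $A$ large and then $\eta$ small. By the bounded differences inequality, $S\ge1-\epsilon$ throughout $T$ except with probability $e^{-cN}$.

For $x\in T$, let $v$ be $Y^{\mathsf T}x$ clipped at $A$. Then $w=v/\|v\|$ lies in $K_{2A}$, and $\langle x,Yw\rangle\ge\|v\|=\sqrt{NS(x)}$. ∎

The *certificate* $z=z(Y)$ is the point of least norm in the convex set $Y^{\mathsf T}\Lambda_B$. By convexity,

$$\|v\|^2\ge\|z\|^2+\|v-z\|^2\qquad(v\in Y^{\mathsf T}\Lambda_B).\tag{2}$$

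Let $x^{(k)}$ solve the same minimisation with column $k$ omitted. Comparing the two minima gives $z_k^2\le\langle x^{(k)},Y_k\rangle^2$. Since $\|x^{(k)}\|^2\le B/m$, Hoeffding's inequality yields

$$\mathbf P\{|z_k|>u\}\le2e^{-mu^2/(2B)}.\tag{3}$$

**Proposition 4.4** *Let $N\to\infty$. Let $t$ be a positive constant or tend to infinity, and suppose $mf(t)/N\to\tau\in(0,\infty)$. There are $B,c>0$, depending only on $\tau$ and $\lim t$, such that for large $N$ the following hold with probability at least $1-e^{-cN}$.*

a) *If $\tau<1$, some $w\in K_B$ has $(Yw)_\alpha\ge t$ for all $\alpha$.*

b) *If $\tau>1$, then $\|z(Y)\|\le t$.*

PROOF: (a) By the minimax theorem it suffices to show that $\max_{K_B}\langle x,Yw\rangle\ge t$ for every probability vector $x$. If $t\to\infty$, then $m=o(N)$ and Lemma 4.3 applies to every $x$. It gives the lower bound $(1-\epsilon)\sqrt{N/m}$, which exceeds $t$ when $\epsilon$ is small.

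If $t$ is constant, choose $t'>t$ with $\lim mf(t')/N<1$, and put $\Phi(M)=\min_{K_B}\|(t'\mathbf1-Mw)_+\|^2$. Then

$$\sqrt{\Phi(\Gamma)}=\min_{w\in K_B}\ \max_{y\ge0,\,\|y\|\le1}\langle y,t'\mathbf1-\Gamma w\rangle .$$

In (1), test the auxiliary problem with $w=-\tilde h/\|\tilde h\|$, where $\tilde h$ is $h$ clipped at a large constant $A$. For $B\ge2A$ this is feasible with high probability. It bounds the auxiliary value by $(\|(t'\mathbf1+g)_+\|-\|\tilde h\|)_+$, which vanishes with high probability by the law of large numbers. Since $\Phi\le mt'^2$ always, $\mathbf E\Phi(\Gamma)=o(N)$. By Lemmas 4.2 and 4.1, for any fixed $\delta>0$ we have $\Phi(Y)\le\delta^2N$ except with exponentially small probability.

Take $\eta$ from Lemma 4.3 with $\epsilon=1/2$, enlarging $B$ if necessary. Put $R=\max(1/\eta,2t)$ and $\delta=(t'-t)/R$. If $\|x\|\le R/\sqrt N$, the minimiser in $\Phi(Y)$ gives $\langle x,Yw\rangle\ge t'-R\delta=t$. Otherwise Lemma 4.3 gives the lower bound $R/2\ge t$.

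(b) If $t\to\infty$, take $B=1$. Then $\mathbf E\|z\|^2=N/m\sim t^2/\tau$, and Lemma 4.1 gives the claim.

If $t$ is constant, let $a=\lim m/N$. Choose $0<t'<t$ and $A$ so that $\zeta(Z)=\min((t'-Z)_+,A)$ satisfies $a\mathbf E\zeta^2\ge1$, and set $B=2A/\mathbf E\zeta$. We have $\|z(\Gamma)\|=\min_{\Lambda_B}\max_{\|y\|\le1}\langle y,\Gamma^{\mathsf T}x\rangle$, whose auxiliary value is $\min_{\Lambda_B}(\|x\|\|g\|+\langle h,x\rangle)_+$. The choice $x_\alpha\propto\zeta(h_\alpha)$ is feasible with high probability. Since $Z\zeta\le(t'-\zeta)\zeta$, it gives, in probability,

$$\|x\|\|g\|+\langle h,x\rangle\ \to\ \frac{\sqrt{\mathbf E\zeta^2/a}+\mathbf EZ\zeta}{\mathbf E\zeta}\le t' .$$

Apply the lemmas to $\Phi=m\|z\|^2$, a minimum over $\sqrt m\Lambda_B$. Inequality (1) and Lemma 4.1 bound its Gaussian mean by $(t'^2+o(1))m$. Lemma 4.2 transfers this bound to $Y$, and Lemma 4.1 finishes the proof. ∎

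## 5 PROOF OF THEOREM 3.1

By passing to subsequences we may assume that $\kappa\to\kappa_*\in[0,\infty]$ and that $\log d/\log n$ converges. Note that $L\asymp\log n$ and $\kappa^2\asymp\nu L/r$.

If $\kappa_*=0$, then $\nu=o(1/L)$. Hence $r,\theta\to1$, $d/L^3\to\infty$, and $C_n\sim2D\sim2d$.

If $\kappa_*>0$, then $\nu\ge c/L$, as is seen by considering $r\le1/2$ and $r>1/2$ separately. Put $\omega=\nu d/L$. Either hypothesis of the theorem gives

$$\nu\omega\to\infty,\qquad C_n\asymp D/\kappa^2\asymp\omega/\nu^2,\qquad cd/L\le C_n\le Cd.\tag{4}$$

From now on $Y_i$ denotes the sign matrix $(y_{ik}^\alpha)$ with rows $\alpha\in[m]$ and columns $k\in\mathcal N_i\setminus\{i\}$. Since $D/\log n\to\infty$, Proposition 4.4 applies to all $n$ of these matrices at once.

### 5.1 THE DIRECT PART

Fix a small $\epsilon>0$. Let $t$ equal $\epsilon$, $(1+\epsilon)\kappa_*$, or $(1+\epsilon)\kappa$ according as $\kappa_*$ is zero, finite and positive, or infinite. For $m=\lfloor(1-\lambda)C_n\rfloor$ we have $\lim mf(t)/D<1$. Since $\Delta\sqrt D\to\infty$, Proposition 4.4(a) shows that, with high probability, the algorithm attains margin at least $t$ at every neuron. Fewer memories can only increase the margin.

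Given such memories, Bernstein's inequality gives

$$\mathbf P\{F_{i\alpha}\}\le\exp\Big(-\frac{\mu^2t^2}{2s^2+2\mu t\Delta}\Big).$$

If $\kappa_*>0$, then $\mu t\Delta/s^2\asymp(\nu\omega)^{-1/4}\to0$, so the bound is at most $e^{-(1+\epsilon)L}$ for large $n$. If $\kappa_*=0$, both $s^2$ and $\Delta$ are $o(1/L)$, and the same bound holds. There are $nm=O(e^L)$ events $F_{i\alpha}$. This proves (a).

### 5.2 THE CONVERSE FOR FAINT NOISE

The arguments for (b) allow arbitrary weights that are chosen without seeing the $a_{ik}$ and $\xi_k^\alpha$. We may therefore keep only the first $m=\lceil(1+\lambda)C_n\rceil$ memories.

Suppose $\kappa_*=0$. Fix a neuron $i$ and condition on the $a_{ik}$. The vectors $\hat y^\alpha=(y_{ik}^\alpha X_{ik}^\alpha)_{k\in\mathcal N_i\setminus\{i\}}$ are independent and symmetric in $\mathbb R^N$, where $N\sim D$. By the counting bound of Cover (1965), any specified $m'$ of them lie in an open homogeneous half-space with probability at most $2^{1-m'}\sum_{j<N}\binom{m'-1}{j}$.

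As $m\sim2(1+\lambda)N$, this is exponentially small for $m'=\lceil(1-\delta)m\rceil$, even after summing over all subsets of that size, provided $\delta>0$ is small. So, with high probability, every $w$ has $\langle w,\hat y^\alpha\rangle\le0$ for at least $\delta m$ indices $\alpha$.

Condition now on everything except the $\xi_i^\alpha$. For each of these indices the self-term $w_{ii}a_{ii}\xi_i^\alpha$ is nonpositive with probability at least $\rho$, independently. Hence $\mathbf P\{\mathcal D_\rho\}\le(1-\rho)^{\delta m}+o(1)\to0$.

If $i$ has no loop, the last step is unnecessary. This justifies the remark after the theorem, since $r=1$ and $\rho<1/\log^2n$ force $\kappa_*=0$.

### 5.3 CERTIFICATES

Assume henceforth that $\kappa_*>0$. Let $z_i=z(Y_i)$, padded with zeros to a vector in $\mathbb R^n$. For a small fixed $\epsilon>0$ and a suitable constant $B$, Proposition 4.4(b) and the operator norm bound give

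$$\|z_i\|^2\le(1-5\epsilon)\kappa^2,\qquad\|Y_i\|\le C\sqrt D\qquad\text{for all }i,\tag{5}$$

except with probability $ne^{-cD}$. We shall push the noise in the direction of $z_i$ to make neuron $i$ err. The next lemma will show that these pushes are nearly unrelated.

**Lemma 5.1** *If $d\ge n^c$ for some $c>0$, then with high probability*

$$\max_{i\ne j}|\langle z_i,z_j\rangle|=o(\kappa^2),\qquad\max_{i,\ \alpha\ne\beta}\Big|\sum_kz_{ik}^2u_k^\alpha u_k^\beta\Big|=o(\kappa^2).$$

PROOF: Here $m$ is at least a positive power of $n$. Every event discarded below has probability smaller than any inverse power of $n$, so it suffices to treat fixed indices.

Condition on the bits of neurons $i$ and $j$ in all memories, and put $q=\sum_\alpha u_i^\alpha u_j^\alpha$. We may assume $|q|\le m^{2/3}$. For fixed $|\delta|\le1/2$ let

$$\Psi(\delta)=\min\big\{\|v\|^2+\|v'\|^2+2\delta\langle v,v'\rangle:\ v\in Y_i^{\mathsf T}\Lambda_B,\ v'\in Y_j^{\mathsf T}\Lambda_B\big\},$$

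with vectors again padded by zeros. Permuting memories or negating whole memories preserves $\Psi$. Its conditional mean is therefore a function $\psi(q,\delta)$. The coordinates other than $i,j$ contribute independent nonnegative terms, so Lemma 4.1, with $K=O(1/m)$ and $l\asymp D$, gives $\Psi(\delta)=\psi(q,\delta)+o(\kappa^2)$.

Negating all bits of neuron $j$ negates $v'$ and the $j$th coordinate of $v$. Since $v'_j=0$, this shows that $\psi(-q,\delta)=\psi(q,-\delta)$.

We can also turn $q$ into $-q$ by negating only $|q|$ bits of neuron $j$. For fixed points of $\Lambda_B$, this moves $v$ by at most $2B|q|/m$ and $v'$ by at most $2B\sqrt{|q|}\,\|Y_j\|/m$. Their norms are at most $\sqrt{B/m}\,\|Y_i\|$ and $\sqrt{B/m}\,\|Y_j\|$, and both operator norms have conditional second moment $O(D)$. Hence $\psi(-q,\delta)=\psi(q,\delta)+o(\kappa^2)$. Together these facts give

$$\Psi(\delta)-\Psi(-\delta)=o(\kappa^2).\tag{6}$$

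Write $v=z_i+e$ and $v'=z_j+e'$. By (2), the objective is at least

$$\Psi(0)+2\delta\langle z_i,z_j\rangle+\tfrac12\|e\|^2+\tfrac12\|e'\|^2-2|\delta|\big(\|e\|\|z_j\|+\|e'\|\|z_i\|\big).$$

Minimising this bound, and also testing $e=e'=0$, we find

$$0\le\Psi(0)+2\delta\langle z_i,z_j\rangle-\Psi(\delta)\le2\delta^2\Psi(0).$$

With (5) and (6), this gives $|\langle z_i,z_j\rangle|\le(\delta+o(1))\kappa^2$ for every fixed $0<\delta\le1/2$. The first assertion follows.

For the second, resample row $\alpha$ of $Y_i$, and let $\tilde z$ be the new certificate. The set $Y_i^{\mathsf T}\Lambda_B$ moves by $O(\sqrt D/m)=o(\kappa)$ in Hausdorff distance. Thus $\tilde z$ is within $o(\kappa)$ of a point of the original set having norm $\|z_i\|+o(\kappa)$. By (2), $\|\tilde z-z_i\|=o(\kappa)$, and so $\sum_k|\tilde z_k^2-z_{ik}^2|=o(\kappa^2)$.

The signs $u_k^\alpha u_k^\beta=y_{ik}^\alpha y_{ik}^\beta$, $k\ne i$, are independent of each other and of $\tilde z$. By (3) we may assume $\|\tilde z\|_\infty\le m^{-1/3}$, so that $\sum_k\tilde z_k^4=O(\kappa^2m^{-2/3})$. Hoeffding's inequality now bounds $|\sum_k\tilde z_k^2u_k^\alpha u_k^\beta|$ by $\kappa m^{-1/4}=o(\kappa^2)$. ∎

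Call input $k$ of neuron $i$ *large* if $|z_{ik}|>\nu\omega^{-1/4}$. By (3) and (4), this has probability at most $2e^{-c\sqrt\omega}$. Charge $\log(1/\nu)\le r/\nu$ for each large input. The expected charge to a neuron is

$$O\big(d\nu^{-1}e^{-c\sqrt\omega}\big)=O\big(L\omega^3e^{-c\sqrt\omega}\big)=o(L).$$

By Markov's inequality, with high probability at least $n/2$ neurons have charge $o(L)$, uniformly. Call these neurons *good*. If $d\ge n^c$, then with high probability there are no large inputs, and all neurons are good.

Fix memories with these properties, satisfying (5) and, when it applies, Lemma 5.1. Fix **arbitrary** weights. All remaining probabilities concern the devil and the probes, and all estimates are uniform in the weights.

### 5.4 TILTING THE NOISE

We use an analogue of Cramér's change of measure, followed by a truncated second moment argument.

Let $i$ be good. Let $H_i$ consist of the $\lceil1/r\rceil$ inputs with largest $|w_{ik}|$. The set $E_i$ of *exceptional* inputs consists of $H_i$, the large inputs, and the loop if there is one. The other inputs are *regular*. The quantity $(\lceil1/r\rceil+1)\log(1/\nu)$ is $O(1)$ for $r\le1/2$ and $O(\log L)$ otherwise. Therefore

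$$|E_i|\log(1/\nu)=o(L).\tag{7}$$

Order the memories by the values $\sigma^\alpha=\sum_{k\text{ regular}}w_{ik}y_{ik}^\alpha$, smallest first. *Mark* the pairs $(i,\alpha)$ for the first $\lceil m/L^2\rceil$ of them.

Write $z_i=Y_i^{\mathsf T}x$ with $x\in\Lambda_B$. Set to zero the entries of $x$ at all marked memories except the last, and renormalise to a probability vector $x'$. Put $z_i'=Y_i^{\mathsf T}x'$. For every marked $(i,\alpha)$,

$$\sigma^\alpha\le\sum_\beta x'_\beta\sigma^\beta=\sum_{k\text{ regular}}w_{ik}z'_{ik}.\tag{8}$$

The deleted part of $x$ has sum at most $B/L^2$ and norm at most $B/(L\sqrt m)$. So $\|z_i'-z_i\|_\infty=O(L^{-2})=o(\nu)$ and, by (5), $\|z_i'-z_i\|=O(\kappa/L)$. In particular,

$$\|z_i'\|^2\le(1-4\epsilon)\kappa^2,\qquad z'_{ik}=o(\nu)\ \text{ unless $k$ is large}.\tag{9}$$

For a marked pair, abbreviate $X_k=X_{ik}^\alpha$ and define

$$R_{i\alpha}=\prod_{k\in\mathcal N_i}\Big(1-\frac{v_k(X_k-\mu)}{s^2}\Big),\qquad v_k=\begin{cases}\mu\,y_{ik}^\alpha z'_{ik}&k\text{ regular},\\ \mu&k\text{ exceptional}.\end{cases}$$

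Every factor has mean one. Regular factors are $1+o(1)$ by (9). Exceptional factors equal $(1-\theta X_k)/\nu\ge0$ and have second moment $1/\nu$. Thus $R_{i\alpha}$ is the density of a probability measure $\mathbf Q$. Under $\mathbf Q$ the $X_k$ are independent, with means $\mu-v_k$.

**Lemma 5.2** *For every marked pair, $\mathbf Q\{F_{i\alpha}\}\ge\rho/112$.*

PROOF: Let $w_*=\min_{k\in H_i}|w_{ik}|$. Split the sum defining $F_{i\alpha}$ into its regular part $S$ and its exceptional part $S'$. These are independent under $\mathbf Q$.

Each exceptional $X_k$ is symmetric under $\mathbf Q$, and is nonzero with probability $4r\rho(1-\rho)/\nu\ge2r\rho$. So some $k\in H_i$ has $X_k\ne0$ with probability at least $1-e^{-2\rho}\ge\rho$. Condition on the magnitudes $|X_k|$. That term is at most $-w_*$ with probability at least $1/2$, and independently the rest of $S'$ is nonpositive with probability at least $1/2$. Hence $\mathbf Q\{S'\le-w_*\}\ge\rho/4$.

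It remains to show that $\mathbf Q\{S\le w_*\}\ge1/28$. This is trivial if $w_*=0$. Otherwise note that, by (8),

$$\mathbf E_{\mathbf Q}S=\mu\Big(\sigma^\alpha-\sum_{k\text{ regular}}w_{ik}z'_{ik}\Big)\le0 .$$

Let $\bar S=S-\mathbf E_{\mathbf Q}S$ have variance $V$. Its independent centred terms are bounded by $2w_*$. If $V\le w_*^2$, Cantelli's inequality gives $\mathbf Q\{\bar S\le w_*\}\ge1/2$. If $V>w_*^2$, then $\mathbf E_{\mathbf Q}\bar S^4\le3V^2+4w_*^2V\le7V^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\mathbf Q\{\bar S\le0\}\ge\frac{(\mathbf E_{\mathbf Q}|\bar S|)^2}{4V}\ge\frac{V^2}{4\mathbf E_{\mathbf Q}\bar S^4}\ge\frac1{28}.\qquad∎$$

Next we bound the density. By Taylor's theorem, a regular factor has $(1+\epsilon)$th moment at most $1+(1+o(1))\epsilon(1+\epsilon)v_k^2/(2s^2)$. Since $\mu^2/(2s^2)=L/\kappa^2$, (9) gives $\sum_{k\text{ regular}}v_k^2/(2s^2)\le(1-4\epsilon)L$. The exceptional factors together contribute $e^{o(L)}$, by (7). Hence

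$$\mathbf E_{\mathbf Q}R_{i\alpha}^\epsilon=\mathbf ER_{i\alpha}^{1+\epsilon}\le e^{\epsilon(1-3\epsilon+o(1))L}.$$

Put $U=e^{(1-\epsilon)L}=(nd)^{1-\epsilon}$. Markov's inequality gives $\mathbf Q\{R_{i\alpha}>U\}\le e^{-\epsilon^2L}=o(\rho)$. Let $T_{i\alpha}$ equal $R_{i\alpha}$ on $F_{i\alpha}\cap\{R_{i\alpha}\le U\}$, and zero elsewhere. For large $n$, Lemma 5.2 yields

$$\mathbf ET_{i\alpha}\ge\frac{\rho}{200},\qquad\mathbf ET_{i\alpha}^2\le U,\qquad\mathbf P\{F_{i\alpha}\}\ge\frac{\rho}{200U}.\tag{10}$$

### 5.5 VERY SPARSE NETWORKS

Suppose $d=n^{o(1)}$. Let $\tilde{\mathcal N}_i$ be the set of surviving inputs of neuron $i$. For each good $i$ choose one marked pair $(i,\alpha)$, and put $F_i'=F_{i\alpha}\cap\{|\tilde{\mathcal N}_i|\le2d\}$. The added condition fails with probability at most $e^{-cd}=o(\rho/U)$. By (10), the number $W$ of events $F_i'$ that occur satisfies $\mathbf EW\ge n^{\epsilon-o(1)}$.

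Distinct neurons have independent sets of surviving inputs. Given that these sets take particular disjoint values, $F_i'$ and $F_j'$ depend on disjoint probe variables. Hence, for $j\ne i$,

$$\mathbf P\{F_i'\cap F_j'\}\le\mathbf P\{F_i'\}\mathbf P\{F_j'\}+\mathbf P\{F_i',\ \tilde{\mathcal N}_i\cap\tilde{\mathcal N}_j\ne\emptyset\}.$$

Summed over $j\ne i$, the last term is at most $\mathbf P\{F_i'\}\cdot2d\cdot O(rD)$. So $\operatorname{Var}W=O(d^2)\,\mathbf EW$, and Chebyshev's inequality gives $\mathbf P\{\mathcal D_\rho\}\le\mathbf P\{W=0\}\to0$.

### 5.6 DENSER NETWORKS

Suppose finally that $d\ge n^c$. We claim that distinct marked pairs satisfy

$$\mathbf ET_{i\alpha}T_{j\beta}\le\mathbf ER_{i\alpha}R_{j\beta}\le e^{o(L)}.\tag{11}$$

Let $v,v'$ be their tilt vectors, and let $\chi=\operatorname{Cov}(X_{ik}^\alpha,X_{jk}^\beta)$. This covariance does not depend on $k$, and $|\chi|\le s^2$. By independence over $k$,

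$$\mathbf ER_{i\alpha}R_{j\beta}=\prod_{k\in\mathcal N_i\cap\mathcal N_j}\big(1+\chi v_kv_k'/s^4\big),$$

and all factors are nonnegative. If $i\ne j$ and $\alpha\ne\beta$, then $\chi=0$ and the claim holds.

Otherwise, each factor with $k\in E_i\cup E_j$ is at most $1+\mu^2/s^2=1/\nu$, so these factors contribute $e^{o(L)}$ by (7). The remaining product is at most

$$\exp\Big(\frac{2L}{\kappa^2}\Big|\sum_{k\notin E_i\cup E_j}z'_{ik}z'_{jk}u_k^\alpha u_k^\beta\Big|\Big).$$

There are no large inputs, so restoring the $O(1/r)$ omitted terms changes the sum by $o(\nu^2/r)=o(\kappa^2)$. Replacing $z'$ by $z$ also changes it by $o(\kappa^2)$. Since exactly one of $\alpha=\beta$ and $i=j$ holds, the resulting sum is one of those in Lemma 5.1. This proves (11).

Put $g=\lceil d^{\epsilon/2}\rceil$. There are at least $nm/L^2$ marked pairs, so at least $nm/(gL^2)$ of them share one value of $\alpha-i$ modulo $g$. Divide these into classes $\mathcal P_1,\dots,\mathcal P_g$ according to $i$ modulo $g$. Each class has at most $4nm/g^2$ pairs. Different classes involve disjoint sets of neurons $i$ and disjoint sets of memories $\alpha$, so their error events are independent.

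Let $q_l$ be the probability of an error in $\mathcal P_l$. Apply the Cauchy–Schwarz inequality to $\sum_{\mathcal P_l}T_{i\alpha}$. By (10) and (11),

$$q_l\ge\frac{(\rho/200)^2|\mathcal P_l|}{U+e^{o(L)}\,4nm/g^2}.$$

Since $\rho\ge1/\log^2n$ and $m\ge cd/L$,

$$\sum_lq_l\ge e^{-o(L)}\min\Big\{\frac{nm}{gU},\,g\Big\}\ge e^{-o(L)}d^{\epsilon/2}\to\infty .$$

Therefore $\mathbf P\{\mathcal D_\rho\}\le\prod_l(1-q_l)\to0$. This completes the proof of Theorem 3.1. ∎
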